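\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Identifying Dynamic Infinitesimal Policy Effects\\ via Fatou's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convolutional policy-gradient theorem of Lai and Wager, which identifies the first-order effect of perturbing a history-dependent policy even when the perturbation leaves the support of the data. The original proof builds an auxiliary policy, expands its likelihood ratio by induction, and couples it to the perturbed policy. None of this is needed. Importance weighting can only underestimate a nonnegative outcome, so Fatou's lemma bounds the derivative from below, and reversing the sign of the outcome gives the matching upper bound. The argument adds no hypothesis to the theorem, and it also yields bounds when the theorem's support condition fails.
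\end{abstract}

\section{Introduction}

Small changes to a sequential decision rule are often easier to evaluate than large ones. The value of a distant policy involves a product of likelihood ratios over all periods, whereas the derivative of the value at the current policy involves only a sum of scores. \citet{lai2026} use this fact to develop observational causal inference for what they call infinitesimal policy effects (IPEs). Their central result, the convolutional policy-gradient theorem (their Theorem~2), shows that the IPE exists and expresses it through the distribution of the observed data.

The formula in that theorem is easy to guess by differentiating a product. The difficulty is that the hypotheses do not license the calculation. A perturbed policy may take actions that the baseline never takes, so its trajectory law need not have a density with respect to the observed law. Smoothness is assumed only on average over baseline histories, although the perturbed policy generates histories from a different law. Finally, the scores are merely integrable, and no dominating function is provided.

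\citet[Appendix A.2]{lai2026} overcome these obstacles in four stages. They clip and renormalize a linearization of the perturbed policy, which gives an auxiliary policy with overlap, and bound the three resulting errors. They expand the auxiliary likelihood ratio in $L^1$ by an induction involving a truncation argument. A second truncation transfers a total-variation estimate from baseline histories to auxiliary histories. A sequential maximal coupling then compares the auxiliary and perturbed values. This is the only proof at this level of generality that we know of.

In this paper, we replace all four stages by one application of Fatou's lemma. A product of likelihood ratios is hard to control from above, and it misses the trajectories that leave the support. Neither problem affects a \emph{lower} bound on the mean of a nonnegative function $f$: the missing trajectories can be discarded, and the product is bounded below using $\prod_t(1-u_t)\ge 1-\sum_t u_t$ for $u_t\in[0,1]$. Writing $\E_\eps$ for the perturbed expectation and $H$ for the sum of the scores, we obtain
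\begin{equation}
\label{eq:onesided}
\liminf_{\eps\downarrow0}\frac{\E_\eps[f]-\E[f]}{\eps}\ \ge\ \E[fH]
\qquad\text{for every bounded measurable } f\ge0.
\end{equation}
If the return $\Gamma_1$ is bounded by $C$, we may take both $f=C+\Gamma_1$ and $f=C-\Gamma_1$. Since $\E[H]=0$, the two bounds meet, and the derivative is $\E[\Gamma_1H]$.

Section~\ref{sec:id} states the theorem. Section~\ref{sec:dr} recovers the asymptotic normality result that \citet{lai2026} build on it. Appendix~\ref{app} contains complete proofs, which rely on no result from their paper.

\subsection{Related Work}

Score representations of derivatives are classical in simulation and reinforcement learning \citep{glynn1990,williams1992,sutton1999}, and short derivations are available under stronger conditions. Among recent examples, \citet{kar2026} allow non-Markovian dynamics, with finite observation and action spaces and a support that does not depend on the parameter. \citet{gall2026} work with general Markov kernels and impose an analogue of the support condition below at every state and parameter value. They apply the product rule and assume regularity conditions for exchanging derivative and integral. Justifying that exchange is the main task here. \citet{ghosh2025} obtain a policy-gradient formula without overlap in the different setting of threshold rules, using bounds that are uniform over histories. \citet{lai2026} trace the principle that support violations of probability $o(\eps)$ are harmless to the static analysis of \citet{carneiro2010}.

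The ingredients of our argument are old. The downward bias of importance weighting for nonnegative rewards under deficient support is known in off-policy evaluation \citep{thomas2015,sachdeva2020}, and replacing unobservable outcomes by the two ends of their range is the device of \citet{manski1990}. Applying Fatou's lemma with both signs is the textbook proof of dominated convergence; \citet{pratt1960} allows the bounding functions to vary, as they do here. The use of conservation of mass to make a one-sided bound two-sided is the idea behind the lemma of \citet{scheffe1947}. Our contribution is to observe that these devices, applied to the difference quotient of the trajectory likelihood ratio, prove the whole theorem. The single-period calculation that converts $\E[\Gamma_1H]$ into the stated representations is essentially that of \citet{lai2026}.

\section{Identifying Infinitesimal Policy Effects}
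\label{sec:id}

We use the model and notation of \citet{lai2026}. A trajectory $Z=(X_1,A_1,Y_1,\ldots,X_T,A_T,Y_T)$ records covariates, an action and a real outcome in each of $T<\infty$ periods. The history $S_t$ consists of all entries preceding $A_t$. For $\gamma\in(0,1]$, the return from period $t$ is $\Gamma_t=\sum_{k=t}^T\gamma^{k-t}Y_k$. We write $P$ and $\E$ for the observed, or baseline, law and its expectation. Under $P$, the action $A_t$ has conditional density $\pi_t(\cdot\mid S_t)$ with respect to a $\sigma$-finite measure $\lambda$.

Each action sequence has potential outcomes $(X_{t+1}(a_{1:t}),Y_t(a_{1:t}))$, where $X_{T+1}$ is empty. Together with $X_1$ and the actions, they form a potential trajectory $Z(a_{1:T})$. Let $W_t$ be the collection of potential outcomes for periods $t,\ldots,T$ whose action sequences begin with $A_{1:t-1}$. As usual, densities and the evaluation of potential outcomes at given actions are understood to be jointly measurable.

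\begin{assumption}[Consistency]
\label{as:cons}
Almost surely, $Z=Z(A_{1:T})$.
\end{assumption}

\begin{assumption}[Sequential unconfoundedness]
\label{as:su}
For every $t$, $A_t$ and $W_t$ are independent given $S_t$.
\end{assumption}

To run a policy is to draw each action from it, given the current history and using fresh randomness, and to read off the corresponding potential outcomes. We write $\E_\eps$ for expectation when the following policy $\pi_\eps$ is run.

\begin{definition}[Convolutional perturbation path]
\label{def:path}
Policies $\pi_\eps$, $0\le\eps<\bar\eps$, with $\lambda$-densities $\pi_{t,\eps}(a\mid s)$ form a convolutional perturbation path if, for every $t$:
\begin{enumerate}
\item[(i)] $\pi_{t,\eps}(\cdot\mid s)$ is the result of passing $a_0\sim\pi_t(\cdot\mid s)$ through a Markov kernel $M_{t,\eps}(\cdot\mid a_0,s)$;
\item[(ii)] $M_{t,0}$ is the identity kernel;
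\item[(iii)] there is a function $L_t^*\pi_t$ such that
\begin{equation}
\label{eq:L1}
\lim_{\eps\downarrow0}\ \E\int\left|\frac{\pi_{t,\eps}-\pi_t}{\eps}-L_t^*\pi_t\right|(a\mid S_t)\,d\lambda(a)=0;
\end{equation}
\item[(iv)] (first-order support) almost surely, $(L_t^*\pi_t)(\cdot\mid S_t)$ vanishes $\lambda$-almost everywhere on the set where $\pi_t(\cdot\mid S_t)=0$.
\end{enumerate}
\end{definition}

This merges Definition~1 of \citet{lai2026} with the hypothesis \eqref{eq:L1} of their Lemma~1. They also define $L_t^*\pi_t$ as a pointwise limit, which we do not need.

For bounded measurable $q$, let $(M_{t,\eps}q)(s,a_0)=\int q(s,a)\,M_{t,\eps}(da\mid a_0,s)$. Let $\mathcal Q_t$ be the linear space of those $q$ for which
\begin{equation}
\label{eq:backward}
L_tq:=\lim_{\eps\downarrow0}\frac{M_{t,\eps}q-q}{\eps}
\end{equation}
exists in $L^1$ of the baseline law of $(S_t,A_t)$. The score is $H_t=(L_t^*\pi_t)/\pi_t$ where $\pi_t>0$, and zero elsewhere. Angle brackets $\langle\cdot,\cdot\rangle(s)$ denote the $\lambda$-integral of a product over actions at history $s$. Outside such integrals, functions of $(s,a)$ are evaluated at $(S_t,A_t)$. We set
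\[
H=\sum_{t=1}^TH_t,
\qquad
\Lambda_\eps=\prod_{t=1}^T\frac{\pi_{t,\eps}(A_t\mid S_t)}{\pi_t(A_t\mid S_t)},
\]
with $\Lambda_\eps=0$ on the $P$-null set where a denominator vanishes.

The causal assumptions enter only through the following form of the $g$-formula of \citet{robins1986}, which requires no overlap.

\begin{lemma}[Importance-weighting inequality]
\label{lem:iw}
Under Assumptions~\ref{as:cons} and~\ref{as:su}, every measurable function $f\ge0$ of the trajectory satisfies $\E_0[f]=\E[f]$ and $\E_\eps[f]\ge\E[\Lambda_\eps f]$.
\end{lemma}

\begin{theorem}[Convolutional policy-gradient theorem; \citealp{lai2026}, Theorem~2]
\label{thm:main}
Consider a convolutional perturbation path under Assumptions~\ref{as:cons} and~\ref{as:su}. Let $C<\infty$ be an almost sure bound on $\max_t|\Gamma_t|$, both at the baseline and under $\pi_\eps$ for all small $\eps$. For each $t$, let $q_t\in\mathcal Q_t$ satisfy $q_t(S_t,A_t)=\E[\Gamma_t\mid S_t,A_t]$ almost surely. Then the IPE
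\[
\Theta:=\lim_{\eps\downarrow0}\frac{\E_\eps[\Gamma_1]-\E[\Gamma_1]}{\eps}
\]
exists, and it is given by the forward and backward formulas
\begin{align}
\Theta&=\sum_{t=1}^T\gamma^{t-1}\E\big[\langle L_t^*\pi_t,q_t\rangle(S_t)\big]
=\sum_{t=1}^T\gamma^{t-1}\E[H_t\Gamma_t],\label{eq:fwd}\\
\Theta&=\sum_{t=1}^T\gamma^{t-1}\E\big[\langle L_tq_t,\pi_t\rangle(S_t)\big]
=\sum_{t=1}^T\gamma^{t-1}\E[L_tq_t].\label{eq:bwd}
\end{align}
\end{theorem}

\begin{remark}[The role of first-order support]
\label{rem:leak}
The proof of \eqref{eq:onesided} does not use condition~(iv). If that condition is dropped, define the rate at which probability leaves the support,
\[
\ell=\sum_{t=1}^T\E\int_{\{a:\,\pi_t(a\mid S_t)=0\}}(L_t^*\pi_t)(a\mid S_t)\,d\lambda(a).
\]
Policies integrate to one, so \eqref{eq:L1} gives $\E\int L_t^*\pi_t\,d\lambda=0$ and hence $\E[H]=-\ell$. Taking $f=C\pm\Gamma_1$ in \eqref{eq:onesided} then shows that every limit point of $(\E_\eps[\Gamma_1]-\E[\Gamma_1])/\eps$ lies within $C\ell$ of $\E[\Gamma_1H]$. Condition~(iv) collapses this interval to a point.
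\end{remark}

Two examples illustrate what happens with and without condition~(iv).

\begin{example}[\textbf{Shifting a triangular density}]
Let $\pi_t(a\mid s)=(1-|a|)_+$ on the real line, and add $\eps<1$ to every action. Definition~\ref{def:path} holds, with $H_t=\operatorname{sign}(A_t)/(1-|A_t|)$. Overlap fails for every $\eps>0$, and Lemma~\ref{lem:iw} is strict at $f=1$, since $\E[\Lambda_\eps]=(1-\eps^2/2)^T$. Moreover $\E[H_t^2]=\infty$. The theorem thus covers paths that are excluded by assuming a common support or a square-integrable score.
\end{example}

\begin{example}[\textbf{Introducing a new action}]
Let $T=1$. The baseline always takes action $0$, and the perturbation switches to action $1$ with probability $\eps$. If $Y_1(0)=0$ and $Y_1(1)=c\in[-C,C]$, then $\ell=1$, $\E[\Gamma_1H]=0$ and $\Theta=c$. The observed law does not depend on $c$, so in this example every point of the interval in Remark~\ref{rem:leak} is compatible with the data.
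\end{example}

\section{Consequences for Doubly Robust Estimation}
\label{sec:dr}

With identification in hand, the limit theorem of \citet{lai2026} follows from the standard cross-fitting argument \citep{chernozhukov2018}. We include a condensed version for completeness and claim no new idea in it. Define
\[
\psi(Z)=\sum_{t=1}^T\gamma^{t-1}\big\{L_tq_t+H_t(\Gamma_t-q_t)\big\}.
\]
Split $n$ independent baseline trajectories into a fixed number of folds. Evaluate $\psi$ at each trajectory, replacing $(q_t,H_t)$ by estimates $(\widehat q_t,\widehat H_t)$ fitted on the other folds. The average $\widehat\Theta$ of these $n$ values is their augmented sequential Riesz weighted estimator. Below, $\|\cdot\|_2$ is the $L^2(P)$ norm with the fitted functions held fixed.

\begin{theorem}[Asymptotic normality; \citealp{lai2026}, Theorem~5]
\label{thm:clt}
In the setting of Theorem~\ref{thm:main}, let $\psi$ and all $H_t$ be square-integrable. For every fold and period, suppose that $\widehat H_t\in L^2(P)$, that $\widehat q_t\in\mathcal Q_t$, and that $\widehat q_t(S_t,A_t)$ is almost surely bounded by a fixed constant. Suppose also that the errors $u_t=\widehat q_t-q_t$ and $v_t=\widehat H_t-H_t$ obey
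\[
\|u_t\|_2+\|v_t\|_2+\|L_tu_t\|_2=o_p(1),
\qquad
\|u_t\|_2\|v_t\|_2=o_p(n^{-1/2}).
\]
Then $\widehat\Theta=n^{-1}\sum_{i=1}^n\psi(Z_i)+o_p(n^{-1/2})$, and $\sqrt n(\widehat\Theta-\Theta)\Rightarrow\mathcal N(0,\Var[\psi(Z)])$.
\end{theorem}

\section{Discussion}

The proof of Theorem~\ref{thm:main} never estimates the probability that a perturbed trajectory leaves the support, and never bounds a likelihood ratio from above. The lower bound \eqref{eq:onesided} already accounts for all the probability to first order, which leaves no room for either effect to contribute. After Lemma~\ref{lem:iw}, every limit is taken under the baseline law, where the smoothness hypothesis applies directly.

The argument also separates the roles of the hypotheses. The existence of $\Theta$ and the identity $\Theta=\E[\Gamma_1H]$ use only the causal model, bounded returns, and conditions (iii) and (iv). The kernels $M_{t,\eps}$ and the requirement $q_t\in\mathcal Q_t$ serve to express the answer in backward form.

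\appendix
\section{Proofs}
\label{app}

\subsection{Proof of Lemma~\ref{lem:iw}}

\begin{proof}
Let $p_\eps(z)=\prod_t\pi_{t,\eps}(a_t\mid s_t)$. Given $X_1$ and the potential outcomes, the actions drawn by $\pi_\eps$ have joint density $a\mapsto p_\eps(Z(a))$. Therefore\footnote{If the policy densities exist only for $P$-almost every history, set them to zero at the remaining histories. Then \eqref{eq:g} holds with ``$\ge$'', which suffices for $\eps>0$. At $\eps=0$ equality persists, because the next paragraph shows that the right side has total mass one.}
\begin{equation}
\label{eq:g}
\E_\eps[f]=\E\int (fp_\eps)(Z(a))\,d\lambda^{\otimes T}(a).
\end{equation}
Since $p_\eps\ge\Lambda_\eps p_0$ pointwise, we get $\E_\eps[f]\ge\E_0[\Lambda_\eps f]$.

It remains to see that $\E_0=\E$. This is the $g$-formula for the baseline policy itself, which \citet{lai2026} quote from the literature; we recall the standard argument. For $1\le t\le T+1$, put
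\[
I_t=\int f(z)\prod_{k=t}^T\pi_k(a_k\mid s_k)\,d\lambda(a_t)\cdots d\lambda(a_T),
\qquad z=Z(A_{1:t-1},a_{t:T}),
\]
where $s_k$ denotes the history in $z$. For $t\le T$, consistency makes $z$ a function of $(S_t,W_t,a_{t:T})$. Thus there is a function $\varphi\ge0$ with $I_{t+1}=\varphi(S_t,W_t,A_t)$ and $I_t=\int\varphi(S_t,W_t,a)\pi_t(a\mid S_t)\,d\lambda(a)$. Assumption~\ref{as:su} gives $\E[I_{t+1}\mid S_t,W_t]=I_t$, so $\E[f]=\E[I_{T+1}]=\E[I_1]$. The last quantity is the right side of \eqref{eq:g} at $\eps=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
All limits are as $\eps\downarrow0$. Let $h_{t,\eps}=(\pi_{t,\eps}/\pi_t-1)/\eps$, evaluated at $(S_t,A_t)$, and note that $\E|h_{t,\eps}|\le2/\eps$. Restricting the integral in \eqref{eq:L1} to $\{\pi_t>0\}$ shows that $\E|h_{t,\eps}-H_t|\to0$. In particular, $H_t$ is integrable.

\paragraph{Step 1. The one-sided bound.}
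Set $D_\eps=(\Lambda_\eps-1)/\eps$ and $B_\eps=\sum_t|h_{t,\eps}|$, so that $B_\eps\to B:=\sum_t|H_t|$ in $L^1(P)$. Almost surely,
\[
\Lambda_\eps=\prod_{t=1}^T(1+\eps h_{t,\eps})
\ \ge\ \prod_{t=1}^T\big(1-\min\{1,\eps|h_{t,\eps}|\}\big)
\ \ge\ 1-\eps B_\eps,
\]
because the factors $1+\eps h_{t,\eps}$ are nonnegative and $\prod_t(1-u_t)\ge1-\sum_tu_t$ on $[0,1]^T$. Hence $D_\eps+B_\eps\ge0$. Expanding the first product shows that $D_\eps$ equals $\sum_th_{t,\eps}$ plus $\eps$ times a fixed polynomial in $(\eps,h_{1,\eps},\ldots,h_{T,\eps})$. Hence $D_\eps\to H$ in $P$-probability.

For bounded measurable $f\ge0$, Lemma~\ref{lem:iw} gives
\[
\frac{\E_\eps[f]-\E[f]}{\eps}\ \ge\ \E\big[f(D_\eps+B_\eps)\big]-\E[fB_\eps].
\]
Fatou's lemma holds under convergence in probability, by passing to almost surely convergent subsequences. The lower limit of the right side is therefore at least $\E[f(H+B)]-\E[fB]=\E[fH]$. This proves \eqref{eq:onesided}.

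\paragraph{Step 2. A single-period identity.}
For bounded measurable $q$, conditions (i), (iii) and (iv), in that order, give
\begin{equation}
\label{eq:single}
\E\left[\frac{M_{t,\eps}q-q}{\eps}\right]
=\E\left[\Big\langle\frac{\pi_{t,\eps}-\pi_t}{\eps},q\Big\rangle(S_t)\right]
\longrightarrow
\E\big[\langle L_t^*\pi_t,q\rangle(S_t)\big]
=\E[H_tq].
\end{equation}
If $q$ depends only on the history, the left side is zero. Taking $q=1$ gives $\E[H_t]=0$. Taking $q=\Gamma_1-\gamma^{t-1}\Gamma_t$, a function of $S_t$ that is almost surely bounded by $2C$, gives $\E[H_t\Gamma_1]=\gamma^{t-1}\E[H_t\Gamma_t]$.

For $q=q_t$, the left side of \eqref{eq:single} tends to $\E[L_tq_t]=\E[\langle L_tq_t,\pi_t\rangle(S_t)]$ by \eqref{eq:backward}. The right side equals $\E[H_t\Gamma_t]$, by conditioning on $(S_t,A_t)$. Thus $\E[H]=0$, and all four sums in \eqref{eq:fwd} and \eqref{eq:bwd} equal $\E[\Gamma_1H]$.

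\paragraph{Step 3. Both signs.}
Apply \eqref{eq:onesided} to $f=C+\Gamma_1$ and to $f=C-\Gamma_1$, each set to zero on $\{|\Gamma_1|>C\}$. That event is null at the baseline and under $\pi_\eps$ for small $\eps$. Since $\E[H]=0$, the two inequalities read
\[
\E[\Gamma_1H]
\ \le\ \liminf_{\eps\downarrow0}\frac{\E_\eps[\Gamma_1]-\E[\Gamma_1]}{\eps},
\qquad
\limsup_{\eps\downarrow0}\frac{\E_\eps[\Gamma_1]-\E[\Gamma_1]}{\eps}
\ \le\ \E[\Gamma_1H].
\]
So $\Theta$ exists and equals $\E[\Gamma_1H]$.
\end{proof}

\begin{remark}
Two side results of \citet{lai2026} also follow from \eqref{eq:single}. Applying it to $b(s)q(s,a)$, for $q\in\mathcal Q_t$ and every bounded $b$, gives the duality $\E[L_tq\mid S_t]=\langle L_t^*\pi_t,q\rangle(S_t)$ of their Lemma~1. If $r$ is bounded and $r(S_t,A_t)=0$ almost surely, applying it to $|r|$ gives $\E|M_{t,\eps}r-r|\le\E[M_{t,\eps}|r|-|r|]=o(\eps)$. Hence $L_tq_t$ does not depend on which bounded version of $q_t$ is chosen.
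\end{remark}

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
Enlarge $C$ so that it also bounds $\widehat q_t$. Fix a period $t$ and a fold $I$, and condition on the other folds. Up to the factor $\gamma^{t-1}$, using the estimates changes the $t$-th term of $\psi$ by
\[
\delta=(L_tu_t-H_tu_t)+v_t(\Gamma_t-\widehat q_t).
\]
The first bracket has mean zero by \eqref{eq:backward} and \eqref{eq:single}. Conditioning on $(S_t,A_t)$ in the second term gives $\E[\delta]=-\E[u_tv_t]$, which is $o_p(n^{-1/2})$ by Cauchy--Schwarz. For every $m>0$,
\[
\|\delta\|_2\le\|L_tu_t\|_2+m\|u_t\|_2+2C\big\|H_t\mathbf 1\{|H_t|>m\}\big\|_2+2C\|v_t\|_2.
\]
Letting $n\to\infty$ and then $m\to\infty$ shows that $\|\delta\|_2=o_p(1)$. By independence of the trajectories,
\[
\E\bigg[\Big(n^{-1/2}\sum_{i\in I}\delta(Z_i)\Big)^2\bigg]\le\|\delta\|_2^2+n\,(\E[\delta])^2=o_p(1).
\]
The conditional Markov inequality, applied to each of the finitely many folds and periods, gives the stated expansion of $\widehat\Theta$. Finally, $\E[H_t(\Gamma_t-q_t)]=0$, so $\E[\psi]=\Theta$ by \eqref{eq:bwd}. The central limit theorem and Slutsky's lemma complete the proof.
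\end{proof}

\end{document}
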